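# Identification and Model Correction in Linear Structural Equation Models: Generic Covariances Determine Random Confounded Graphs with Fewer Bows than Missing Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for identifying the coefficients of a linear structural equation model (SEM) take the causal graph on trust. We ask what can be identified when unknown restrictions of that graph are wrong. We give a graphical condition, based on auxiliary variables, under which the covariance matrix of an acyclic model with generic parameters determines both the graph and the parameters. No other graph with at most as many edges, cyclic or acyclic, reproduces that matrix.

We then show that the condition is typical. Suppose each pair of $n$ ordered nodes independently receives no edge, a directed edge, a bidirected edge, or both (a bow). Suppose also that no edge is likelier than a bow by a fixed margin, and that a lone bidirected edge has probability at least $C\ell/n$, where $\log n\le \ell\le n^{1/20}$. Then, with high probability, the graph satisfies the condition, and so does every acyclic graph that differs from it on at most $\ell$ pairs. The threshold between missing edges and bows is sharp: beyond it, the parameters are not identified even when the graph is known. The errors may be Gaussian, and the causal order need not be known.

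## 1 Introduction

A causal effect estimated from observational data is only as credible as the assumptions that identify it. In many fields these assumptions take the form of a linear SEM, $X=\Lambda^{T}X+U$. Here $X$ contains the observed variables, $\Lambda_{wv}$ is the direct effect of $x_w$ on $x_v$, and the errors $U$ have covariance matrix $\Omega$. The researcher sets some entries of $\Lambda$ to zero (exclusion restrictions) and some entries of $\Omega$ to zero (independence restrictions), and records these choices in a graph. The remaining parameters are to be recovered from the covariance matrix $\Sigma$ of $X$.

When the graph is correct, many methods are available. They include instrumental sets (Brito and Pearl, 2002), the half-trek criterion (Foygel et al., 2012), auxiliary variables (Chen et al., 2016, 2017), determinantal instruments (Weihs et al., 2018), cutsets (Kumor et al., 2019, 2020), and symbolic computation (Hollering et al., 2026). Chen et al. (2017) also use auxiliary variables (AVs) to derive overidentifying constraints, which test the graph against data.

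Testing leaves two questions open. A failed test does not say which restrictions are false or what the coefficients are. A passed test does not exclude a different graph with different causal effects. The usual view is that covariances can seldom answer these questions, and Chen et al. (2017, footnote 2) remark that discovery methods very rarely determine the structure. Results that do determine it typically add assumptions, such as non-Gaussian errors or equal error variances.

In this paper, we show that for a large class of confounded models the covariance matrix answers both questions. First, we define *self-correcting* graphs through a redundant version of the AV bootstrap. Second, we prove that a self-correcting graph with generic parameters is the unique sparsest explanation of its covariance matrix, and that all its parameters are identified. The condition is checked on the true graph alone, yet it excludes all rivals at once. Third, we prove that a random graph is self-correcting with high probability if it has at least logarithmically many lone bidirected edges per node, and missing edges outnumber bows by a fixed fraction of all pairs. This remains true after an adversary alters $\ell$ pairs, in the range stated in the abstract. Lastly, we show where these conclusions stop, and that in dense graphs with bows, d-separation applies to almost no pair of variables.

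## 2 Preliminaries

A graph $G=(V,D,B)$ has $n$ nodes, directed edges $D$, bidirected edges $B$, and no loops. Its parameter vector $\theta=(\Lambda,\Omega)$ consists of $\Lambda_{wv}$ for $w\to v\in D$, $\Omega_{ij}=\Omega_{ji}$ for $i\leftrightarrow j\in B$, and the variances $\Omega_{ii}$. With $A=I-\Lambda^T$,

$$\Sigma=\phi_G(\theta)=A^{-1}\Omega A^{-T}.$$

The true graph is always acyclic. Rival graphs have the same nodes and may have directed cycles, in which case we require $A$ to be invertible.

$Pa(v)$ denotes the parents of $v$, and $Sib(v)$ its siblings, the nodes joined to $v$ by a bidirected edge. $Ta(E)$ denotes the tails of a set $E$ of directed edges. Two nodes are *adjacent* if any edge joins them. A *bow* is a pair joined by both a directed and a bidirected edge. A *clique* is a set of pairwise siblings, possibly empty or a single node.

**Definition 1.** A parameter vector is *generic* if its coordinates are algebraically independent over $\mathbb Q$. The variety $\mathcal V_G$ is the Zariski closure of the image of $\phi_G$ in the complex symmetric matrices.

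Lebesgue-almost every parameter vector is generic. The polynomials vanishing on $\mathcal V_G$ are the equality constraints of the model, including its overidentifying constraints. The variety is irreducible, is defined over $\mathbb Q$, and has dimension at most $n+|D|+|B|$.

**Definition 2** (Foygel et al., 2012). A *half-trek* from the *source* $z$ to $w$ has the form $z\to\cdots\to w$ or $z\leftrightarrow t\to\cdots\to w$. Its *right side* is the node set of its directed part, which may be a single node. A set of half-treks has *no sided intersection* if the sources are distinct and the right sides are disjoint. It is a *system from $Z$ to $P$* if, in addition, its sources form $Z$ and its endpoints form $P$.

Let $\Psi=\mathrm{Cov}(U,X)=\Omega(I-\Lambda)^{-1}$. In an acyclic graph, $\Psi_{zw}$ is the sum, over half-treks from $z$ to $w$, of the corresponding products of parameters. The next lemma is a special case of trek separation (Sullivant et al., 2010).

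**Lemma 1.** If an acyclic graph has a half-trek system from $Z$ to $P$, then $\Psi_{Z,P}$ is invertible at generic parameters.

All proofs are given in the appendices.

## 3 Auxiliary Instruments and Self-Correcting Graphs

Overidentification alone does not protect a causal claim. Suppose $z_1$ and $z_2$ are parents of $x$, with a bow from $x$ to $y$. The effect of $x$ on $y$ is overidentified, but exchanging $x$ and $y$ gives a graph with the same constraints and the opposite causal direction. We therefore need a stronger form of redundancy.

Given a set $F$ of directed edges, the AV $v^*$ is obtained by subtracting from $x_v$ the terms corresponding to edges of $F$ (Chen et al., 2016). The parents that remain in $v^*$ are

$$Pa_F(v)=\{w: w\to v\in D\setminus F\}.$$

As in the bootstrap of Chen et al. (2017), we enlarge $F$ step by step, and we call its edges *cleared*. Unlike that procedure, we may trace paths in a subgraph $G_0$ of our choice, with the same nodes as $G$. We say that $z$ *reaches* $w$ if $G_0$ has a half-trek from $z$ to $w$. Parents, siblings and cliques always refer to $G$.

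**Definition 3.** Fix $G_0$ and $F$.

(i) Distinct nodes $i,j$ are *separated* if they are not siblings, $i$ reaches no node of $Pa_F(j)$, and $j$ reaches no node of $Pa_F(i)$.

(ii) Let $E\subseteq D\setminus F$ be a set of edges into $v$. A node $z\ne v$ is an *instrument* for $E$ if it is not a sibling of $v$, $v$ reaches no node of $Pa_F(z)$, and $z$ reaches no node of $Pa_F(v)\setminus Ta(E)$.

(iii) $E$ *can be cleared* if the following holds for every clique $K$ and every set $Q$ that contains no separated pair: $G_0$ has a half-trek system from instruments outside $K\cup Q$ to $Ta(E)$.

**Definition 4.** An acyclic graph $G$ whose largest clique has $h$ nodes is *self-correcting* if

(i) for some subgraph $G_0$, starting from $F=\emptyset$ and repeatedly adding a set that can be cleared leads to $F=D$; and

(ii) whenever $i\leftrightarrow u$, at least $2h-1$ siblings of $i$ lie outside $Sib(u)\cup\{u\}$.

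For example, join each of $x,w_1,w_2,w_3$ to each of $y,z_1,z_2,z_3$ by a bidirected edge, and add $x\to y$. Take $G_0=G$. The three nodes $z_i$ are pairwise separated instruments for $x\to y$. Each of $K$ and $Q$ contains at most one of them, so the edge can be cleared. Condition (ii) holds with $h=2$.

Condition (i) lets us read causal effects from testable implications. Column $i$ of $A^{-1}$, say $c$, lists the total effects of $x_i$. Increasing the variance of the $i$th error adds a multiple of $cc^T$ to $\Sigma$ and violates no constraint. The same holds for a combination of columns indexed by a clique. The next theorem says that there are no other such directions.

**Theorem 1.** Let $G$ be acyclic and satisfy Definition 4(i). Let $\theta$ be generic and $\Sigma=\phi_G(\theta)$. Then $\dim\mathcal V_G=n+|D|+|B|$. Moreover, for $c\in\mathbb C^n$, the matrix $cc^T$ is tangent to $\mathcal V_G$ at $\Sigma$ if and only if the support of $Ac$ is a clique.

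## 4 Identification and Model Testing without the Graph

A complete graph fits every covariance matrix, so some restriction on rival explanations is unavoidable. One may require a rival to be no more complex than the truth, or require its parameters to be generic too. Either is enough.

**Theorem 2.** Let $G$ be self-correcting, let $\theta$ be generic, and let $\Sigma=\phi_G(\theta)$. Let $H$ be any graph on the same nodes, possibly cyclic, with $\Sigma\in\mathcal V_H$. Suppose that one of the following holds:

(a) $H$ has at most as many edges as $G$;

(b) $\dim\mathcal V_H\le\dim\mathcal V_G$;

(c) $\Sigma=\phi_H(\theta')$ for a generic parameter vector $\theta'$ of $H$.

Then $H=G$, and $\theta$ is the only parameter vector, real or complex, that produces $\Sigma$.

In the example above, $\Sigma$ therefore reveals that $x$ causes $y$, that the two are confounded, and how large the effect is.

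Theorem 2 also says what a passed test establishes. Under its assumptions, a proposed graph with no more edges than the truth satisfies all its equality constraints only if it is the truth. A rejected graph can be corrected by searching for the sparsest graph that fits.

**Corollary 1.** Let $G$ be self-correcting, with generic real parameters and Gaussian errors. Given $s$ independent observations, select a graph with the fewest edges among all graphs that can reproduce the sample covariance matrix to within $s^{-1/4}$. Almost surely, the selected graph is $G$ for all large $s$.

## 5 Model Correction in Random Graphs

Draw a graph $\hat G$ on $\{1,\dots,n\}$ as follows. Independently, each pair $i<j$ receives

- no edge, with probability $\pi_0$;
- only $i\to j$, with probability $\pi_\to$;
- only $i\leftrightarrow j$ (a *lone* bidirected edge), with probability $\pi_\leftrightarrow$;
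- both edges, with probability $\pi_{\rm bow}$.

The probabilities may depend on $n$. The order serves only to generate the graph, and rivals need not respect it. *With high probability* (w.h.p.) means with probability tending to one as $n\to\infty$.

**Theorem 3.** Fix $0<\delta<1$ and let $C=10^5\delta^{-5}$. Suppose that $\log n\le\ell\le n^{1/20}$ and

$$\pi_0\ge\pi_{\rm bow}+\delta,\qquad \pi_\leftrightarrow\ge C\ell/n .$$

Then w.h.p. every acyclic graph $G$ that differs from $\hat G$ on at most $\ell$ pairs is self-correcting.

If $\hat G$ is the true graph, Theorems 2 and 3 say that a generic $\Sigma$ determines the whole model with no prior structural knowledge. If $\hat G$ is the researcher's graph, then up to $\ell$ pairs may be misspecified in the worst possible way. As long as the truth is acyclic and has generic parameters, $\Sigma$ locates every mistake and identifies every coefficient.

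When directed and bidirected edges are drawn independently with probabilities $p$ and $q$, we have $\pi_0-\pi_{\rm bow}=1-p-q$. The theorem thus covers all constants with $q>0$ and $p+q<1$. For $p=q$, it covers the whole range from a constant times $(\log n)/n$ up to any constant below $1/2$. Taking $\pi_0=\pi_\to=\pi_\leftrightarrow=1/3$ shows that almost all bow-free graphs compatible with a given order are self-correcting.

The next theorem gives the limits of these results.

**Theorem 4.**

(i) If $\pi_{\rm bow}\ge\pi_0+\delta$ for a fixed $\delta>0$, then w.h.p. the parameter vector of $\hat G$ is not generically identified, even when $\hat G$ is known.

(ii) If $n^2(1-\pi_0)\to\infty$ and $1-\pi_0\le(\log n)/(3n)$, then w.h.p. another graph with at most as many edges reproduces every covariance matrix of $\hat G$.

(iii) Altering at most $|Sib(1)|+1$ pairs of $\hat G$ gives an acyclic graph with a coefficient that is not identified, even when that graph is known.

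By (i), the threshold $\pi_0=\pi_{\rm bow}$ is sharp, and knowing the graph does not move it. By (ii), the order $(\log n)/n$ cannot be lowered. By (iii), the number of correctable pairs is optimal up to a constant factor when $\pi_{\rm bow}=O(\pi_\leftrightarrow)$ and $C\log n\le n\pi_\leftrightarrow\le n^{1/20}$.

Confounding is helpful here. With no bidirected edges and constant $\pi_\to>0$, the edge $1\to2$ is present with constant probability and can be reversed without changing the model.

Finally, in the dense case with bows, conditional independence is nearly absent.

**Proposition 1.** If $\pi_{\rm bow}>0$ is constant, then w.h.p. every pair of nodes that can be d-separated in $\hat G$ lies among the first $O(\log n)$ nodes.

## 6 Discussion and Related Work

Pearl (2004) proposed measuring the robustness of a causal claim by the number of distinct sets of assumptions that identify it. Chen et al. (2017) derive overidentifying constraints with AVs, and Definition 3 is modeled on their bootstrap and on the half-trek criterion. These methods presuppose the graph. In our argument, the bootstrap runs at a special parameter value, where only the edges of $G_0$ are active, and it is applied to the tangent space of the model. Its conclusion is then transferred to generic parameters. The instruments of Definition 3 need not be valid instruments in $G$.

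Identification with unknown invalid instruments has been studied for a single outcome equation. Kang et al. (2016) show that a majority of valid instruments suffices. Mei et al. (2026) allow several treatments and show that, for randomly drawn coefficients, having more valid instruments than treatments suffices. In these results, the roles of outcome, treatment and candidate instrument are given. Theorem 2 assumes no such roles.

Nowzohour et al. (2017) give necessary conditions and sufficient conditions for the equivalence of bow-free graphs. Van Ommen and Mooij (2017) study the graphs that share a variety and classify the acyclic ones on four nodes. Van Ommen (2024) gives an efficient randomized test for the equivalence of two given bow-free graphs. Unique recovery of the graph is known under non-Gaussianity (Shimizu et al., 2006), including for bow-free confounding (Wang and Drton, 2023), and under equal error variances without confounding (Peters and Bühlmann, 2014). We know of no earlier result that recovers random confounded graphs from covariances alone.

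Two ideas in our proof come from other fields. The first is that two explanations of a generic observation must share a tangent space. It underlies Connelly's (2005) stress criterion for global rigidity and the tangency criteria for tensor decomposition (Chiantini and Ottaviani, 2012). The second is that a generic observation determines a variety, from which one may try to recover a discrete structure. It is used by Gortler et al. (2019) for unlabeled distances and by Hollering and Sullivant (2021) for phylogenetic models. Our contributions are the classification of rank-one tangent directions of a linear SEM, its use against all rival graphs at once, and the random graph theorem.

Our results have limitations. Definition 4 is a sufficient condition only. The search in Corollary 1 is exhaustive, and we give no uniform bound on the sample size. We do not consider rivals with explicit latent nodes, or rivals of larger dimension with non-generic parameters.

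## 7 Conclusion

We gave a graphical condition under which a generic covariance matrix determines an acyclic linear SEM among all models with at most as many edges. Random graphs with enough lone bidirected edges satisfy it, even after adversarial changes, whenever missing edges are likelier than bows by a fixed margin. On the other side of that threshold, the parameters cannot be recovered even from the correct graph. For the models covered, the constraints that test a specification also determine how to correct it.

## Appendix A: Proof That Self-Correcting Graphs Are Identified

### A.1 Notation

Let $N$ be the set of pairs of distinct nodes that are not siblings. Differentiating $\Sigma=A^{-1}\Omega A^{-T}$ in the direction $(L,\dot\Omega)$, where $L$ is supported on $D$, gives

$$A\dot\Sigma A^T=\dot\Omega+\Psi L+(\Psi L)^T. \tag{1}$$

The matrix $\dot\Omega$ vanishes on $N$. For a clique $K$, consider the system

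$$b_ib_j=(\Psi L)_{ij}+(\Psi L)_{ji}\qquad\text{for all }\{i,j\}\in N\text{ with }i,j\notin K. \tag{$S_K$}$$

Its unknowns are complex numbers $b_i$ for $i\notin K$, and $L_{wv}$ for edges $w\to v$ with $v\notin K$. The entry $(\Psi L)_{ij}$ involves only column $j$ of $L$. Hence a solution of $(S_\emptyset)$ restricts to a solution of $(S_K)$.

Assume Definition 4(i). Let $\theta_0$ be generic for $G_0$ and zero on the other edges of $G$, and let $\Psi_0$ be the corresponding value of $\Psi$.

### A.2 The Special Parameter Value

**Lemma 2.** At $\theta_0$, for every clique $K$, every solution of $(S_K)$ has $L=0$.

*Proof.* Set the columns of $L$ indexed by $K$ to zero. We show by induction that $L$ vanishes on the cleared set $F$. Suppose this holds, and let $E$, with head $v$, be the next set cleared. We may assume $v\notin K$.

We have $(\Psi_0)_{zw}=0$ unless $z$ reaches $w$. So if $i,j\notin K$ are separated, their equation reads $b_ib_j=0$. Therefore $Q=\{i\notin K:b_i\ne0\}$ contains no separated pair.

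By Definition 3(iii), there is a half-trek system from a set $Z$ of instruments outside $K\cup Q$ to $Ta(E)$. For $z\in Z$, the equation for $\{z,v\}$ reads

$$0=b_zb_v=\sum_{w\in Ta(E)}(\Psi_0)_{zw}L_{wv}.$$

By Lemma 1, $L$ vanishes on $E$. ∎

### A.3 Transfer to Generic Parameters

Solutions at nearby parameter values can have coordinates of very different sizes. The sets $K$ were introduced to handle this.

**Lemma 3.** At generic $\theta$, every solution of $(S_\emptyset)$ has $L=0$.

*Proof.* The matrix $\Psi$ is polynomial in $\theta$. By Chevalley's theorem, the complex parameter vectors that admit a solution with $L\ne0$ form a constructible set defined over $\mathbb Q$. Suppose this set contains a generic vector. Then it contains a nonempty Zariski-open set, so it is dense in the Euclidean topology. Choose $\theta_t\to\theta_0$ and solutions $(b^t,L^t)$ at $\theta_t$ with $L^t\ne0$. Write $\Psi_t$ for $\Psi$ at $\theta_t$.

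Taking $b=0$ in Lemma 2 shows that the right side of $(S_K)$ is an injective linear function of $L$ at $\theta_0$. There are finitely many cliques. So there is a constant $\gamma$ such that, for all large $t$, all cliques $K$, and all $L$ supported on $D$,

$$\max_{w,\;v\notin K}|L_{wv}|\le\gamma\max_{\{i,j\}\in N,\ i,j\notin K}\big|(\Psi_tL)_{ij}+(\Psi_tL)_{ji}\big|. \tag{2}$$

In particular, since $L^t\neq0$,

$$\beta_t=\max_{\{i,j\}\in N}\min(|b^t_i|,|b^t_j|)>0 .$$

Replace $(b^t,L^t)$ by $(b^t/\beta_t,L^t/\beta_t^2)$. Then $K=\{i:|b_i^t|>1\}$ is a clique, and some pair $\{i,j\}\in N$ has $|b_i^t|\ge|b^t_j|=1$. Pass to a subsequence on which $K$, $i$ and $j$ are constant.

Outside $K$, the coordinates of $b^t$ are bounded. By (2), so are the columns of $L^t$. Along a further subsequence they converge to a solution $(\bar b,\bar L)$ of $(S_K)$ at $\theta_0$. Lemma 2 gives $\bar L=0$, so the support of $\bar b$ is a clique. If $i\notin K$, then $|\bar b_i|=|\bar b_j|=1$, which is impossible. Hence $i\in K$.

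Let $\xi^t$ be column $i$ of $L^t$ divided by $b_i^t$. If $\{i,z\}\in N$, then $z\notin K$, so column $z$ of $L^t$ tends to zero. The equation for this pair gives

$$(\Psi_t\xi^t)_z=b_z^t-(\Psi_tL^t)_{iz}/b_i^t\ \longrightarrow\ \bar b_z .$$

Apply (2), with the empty clique, to the matrix whose column $i$ is $\xi^t$ and whose other columns are zero. This shows that $\xi^t$ is bounded. A limit point $\xi$ satisfies $(\Psi_0\xi)_z=\bar b_z$ whenever $\{i,z\}\in N$. Taking $z=j$ shows that $\xi\ne0$.

Now set $b_i=1$, set $b_z=\bar b_z$ when $\{i,z\}\in N$, and set the other coordinates to zero. Let $L$ have $\xi$ as column $i$ and zeros elsewhere. At $\theta_0$, the equations for pairs containing $i$ hold by construction. For every other pair in $N$, both sides vanish, because $\bar b$ is supported on a clique. This is a solution of $(S_\emptyset)$ with $L\ne0$, contradicting Lemma 2. ∎

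### A.4 Proof of Theorem 1

If $\dot\Sigma=0$ in (1), then $(0,L)$ solves $(S_\emptyset)$. Lemma 3 gives $L=0$, and then $\dot\Omega=0$. So the differential of $\phi_G$ is injective at $\theta$, and $\dim\mathcal V_G=n+|D|+|B|$.

Every polynomial with rational coefficients that vanishes at $\Sigma$ vanishes on $\mathcal V_G$, because $\theta$ is generic. The singular locus of $\mathcal V_G$ is a proper subvariety defined over $\mathbb Q$, so $\Sigma$ is a smooth point. Its tangent space is therefore the image of the differential.

If $cc^T$ is tangent, (1) shows that $b=Ac$ solves $(S_\emptyset)$ for some $L$. By Lemma 3, $L=0$, so $b_ib_j=0$ on $N$. Conversely, if $b=Ac$ is supported on a clique, take $L=0$ and $\dot\Omega=bb^T$. ∎

### A.5 Proof of Theorem 2

**The varieties coincide.** Since $\Sigma\in\mathcal V_H$ and $\mathcal V_H$ is defined over $\mathbb Q$, we have $\mathcal V_G\subseteq\mathcal V_H$. By Theorem 1, (a) implies (b). Under (b), irreducibility gives $\mathcal V_G=\mathcal V_H$. Under (c), the reverse inclusion holds by symmetry.

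The complex image of $\phi_H$ is a dense constructible subset of this variety and is defined over $\mathbb Q$, so it contains $\Sigma$. Let $(\Lambda',\Omega')$ be any complex parameter vector of $H$ that produces $\Sigma$. Put $A'=I-\Lambda'^T$ and $M=AA'^{-1}$. Then

$$\Omega=M\Omega'M^T. \tag{3}$$

**The columns of $M$ are supported on cliques.** Let $x$ be a vector supported on one node, or on the endpoints of one bidirected edge of $H$. For every $t$, the matrix $\Omega'+txx^T$ has the zero pattern required by $H$. Hence, for $c=A'^{-1}x$, the line $\Sigma+tcc^T$ lies in $\mathcal V_H=\mathcal V_G$. By Theorem 1, $Mx$ is supported on a clique of $G$.

Thus the support of each column of $M$ is a clique. Choosing $x$ to avoid cancellation, the supports of columns $i$ and $j$ together form a clique whenever $\Omega'_{ij}\ne0$.

**Each column has one nonzero entry.** Since $M$ is invertible, we can permute and rescale its columns to get a matrix $\tilde M$ with unit diagonal. Adjusting $\Omega'$ accordingly, (3) becomes $\Omega=\tilde M\tilde\Omega\tilde M^T$.

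Let $K_i\ni i$ be the support of column $i$ of $\tilde M$. Let $B^*$ be the set of pairs $i\neq j$ for which $K_i\cup K_j$ is a clique. Then $B^*\subseteq B$, and $\tilde\Omega$ is supported on $B^*$ and the diagonal. The $n+|B|$ free entries of $\Omega$ are algebraically independent, and they are polynomials in the entries of $\tilde M$ and $\tilde\Omega$. Comparing transcendence degrees,

$$|B|-|B^*|\le\sum_i(|K_i|-1)\le k(h-1),$$

where $k$ is the number of nodes $i$ with $|K_i|>1$.

For each such $i$, choose $u\in K_i\setminus\{i\}$. Every sibling $j$ of $i$ outside $Sib(u)\cup\{u\}$ gives an edge $i\leftrightarrow j$ in $B\setminus B^*$. Each edge arises in this way at most twice, so Definition 4(ii) gives $|B|-|B^*|\ge k(2h-1)/2$. The two bounds force $k=0$.

**The models coincide.** The rows of $A'=M^{-1}A$ are therefore the rows of $A$, permuted and rescaled. The diagonal of $A'$ has no zeros, and $A$ is triangular in a causal order, so the permutation is the identity. Both diagonals consist of ones, so $A'=A$. Then $\Omega'=\Omega$ by (3).

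All coordinates of $\theta$ are nonzero, so $H$ contains $G$. We have also shown that the complex fiber of $\phi_H$ over $\Sigma$ is a single point. Every nonempty fiber has dimension at least the number of parameters of $H$ minus $\dim\mathcal V_H$. So $H$ has no more parameters than $G$, and $H=G$. ∎

## Appendix B: Proof of Theorem 3

### B.1 Common Estimates

Throughout, $n$ is large and $p=\pi_\to+\pi_{\rm bow}$. Put

$$\kappa=\lceil 4\delta^{-1}\log n+2\ell\rceil .$$

Then $\kappa\le7\ell/\delta$, so $n\pi_\leftrightarrow\ge C\ell\ge14000\,\kappa/\delta^4$.

By Chernoff's bound, a sum of independent indicators with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$. In particular:

$(*)$ If the mean is at least $20\kappa$, the sum is at least $10\kappa$ except with probability $n^{-10}$.

All random events below concern $\hat G$ and auxiliary random choices, and they do not depend on $G$. Given $G$, let $T$ be the set of nodes that belong to an altered pair. Then $|T|\le2\ell\le\kappa$, and a node outside $T$ has the same incident edges in $G$ and $\hat G$.

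The probability that $\hat G$ has $k$ pairwise adjacent nodes is at most $(ne^{-\delta(k-1)/2})^k$. So w.h.p. every such set has at most $4\delta^{-1}\log n$ nodes. Consequently, **every set of pairwise adjacent nodes of $G$ has at most $\kappa$ nodes**, and $h\le\kappa$.

By $(*)$, w.h.p. for all distinct $i,u$, at least $10\kappa$ nodes other than $u$ are siblings of $i$ and not adjacent to $u$ in $\hat G$. At least $9\kappa$ of them lie outside $T$. This proves Definition 4(ii). We prove Definition 4(i) in two cases.

### B.2 The Case $p<n^{-1/3}$

Mark lone bidirected edges of $\hat G$ independently, so that each pair is marked with probability $C\ell/n$. Let $\Gamma[z]$ consist of $z$ and its neighbors along marked edges. W.h.p. all marked degrees lie between $C\ell/2$ and $2C\ell$. Also, w.h.p. no two nodes have three common marked neighbors, since the expected number of such configurations is $O(\ell^6/n)$.

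Condition on marks with these properties. The unmarked pairs remain independent. Each has no edge with probability at least $\delta$, and has a directed edge with probability at most $2p$.

For distinct nodes $a,v$, let $W$ be the union of $\Gamma[v]$ and all $\Gamma[z]$ with $z\in\Gamma[a]$. Then $|W|=O(\ell^2)$. W.h.p. the following hold in $\hat G$ for all $a,v$.

1. The set $W$ spans at most 15 directed edges. The failure probability is at most $(2p|W|^2)^{16}=O(n^{-32/15})$ for each choice of $a,v$.
2. At least $10\kappa$ marked neighbors $z\neq v$ of $a$ are not adjacent to $v$. This follows from $(*)$, since all but three marked neighbors of $a$ form an unmarked pair with $v$.

Given $G$, let $G_0$ consist of the marked edges that remain in $G$. A node $z$ then reaches only nodes of $\Gamma[z]$.

Fix an edge $a\to v$ of $G$. Let $T'$ consist of $T$ and the endpoints of the edges in item 1. Then $|T'|\le2\kappa$, and $T'$ contains the endpoints of every directed edge of $G$ inside $W$. From the nodes in item 2, discard each $z$ for which $\Gamma[z]\setminus\{a\}$ meets $T'$. Each node of $T'$ causes at most three discards, so a set $Z$ of at least $4\kappa$ nodes remains.

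A node $z\in Z$ lies outside $T$ and has no parent in $W$. So neither $v$ nor any node of $Z$ reaches a parent of $z$. Moreover, $a$ is the only parent of $v$ in $\Gamma[z]$. Hence, whatever edges have been cleared so far, every $z\in Z$ is an instrument for $a\to v$, and any two non-siblings in $Z$ are separated.

Each of $K$ and $Q$ therefore contains at most $\kappa$ nodes of $Z$. Any remaining node gives the half-trek $z\leftrightarrow a$. So the edges can be cleared one at a time.

### B.3 The Case $p\ge n^{-1/3}$

We remove almost all bidirected edges at the earliest nodes, so that these nodes can start the bootstrap. The edges leaving them are cleared last.

**Reserved nodes.** Let $J$ be the first $\lceil\sqrt n\rceil$ nodes, let $J_0$ be the first $\lfloor\delta\sqrt n/8\rfloor$ nodes, and let $Y=V\setminus J$. Put $\varepsilon=\delta^2/100$ and $\Delta=\lceil30\kappa/\delta^2\rceil$.

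For each $a\in J$ in turn, scan the nodes $r\in(\varepsilon n,2\varepsilon n]$ that have not yet been reserved. Ask only whether $\{a,r\}$ is a lone bidirected edge, and reserve the first $\Delta$ nodes for which it is. Call this set $R_a$. The pool always has at least $\varepsilon n/2$ nodes, and $\varepsilon n\pi_\leftrightarrow/2\ge2\Delta$, so w.h.p. every scan succeeds.

Let $R=\bigcup_aR_a$, so that $|R|=o(n)$. Define $a(r)=a$ for $r\in R_a$, and $a(z)=z$ for $z\in J$. For other nodes, $a(z)$ is undefined.

Condition on all the answers. The pairs remain independent. Apart from the pairs $\{r,a(r)\}$ with $r\in R$, each pair has either its original law, or that law conditioned on not being a lone bidirected edge. In both cases, a directed edge has probability at least $p$, and no edge is likelier than a bow by at least $\delta$. Pairs inside $Y$ have their original law.

**Lemma 4.** W.h.p. the following hold in $\hat G$.

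(i) For each $v\in Y\setminus R$, there is a half-trek system to $Pa(v)\cap Y$ whose sources precede $v$ and lie outside $R\cup J_0$. Each half-trek is either a single node that is not a sibling of $v$, or an edge $z\to w$ with $z$ not adjacent to $v$. In addition, each $w\in Y\setminus\{v\}$ has at least $10\kappa$ parents in $J_0$ that are not adjacent to $v$.

(ii) For each $v\in J\cup R$, let $Z_v$ be the set of nodes $z>n/2$ adjacent to neither $v$ nor $a(v)$. Then $Pa(v)\cap Y$ can be matched by bidirected edges into $Z_v\cap(n/2,3n/4]$. In addition, each $w\in Y\setminus\{v\}$ has at least $10\kappa$ siblings in $Z_v\cap(3n/4,n]$.

(iii) For each $a\in J$ and $v\ne a$, at least $10\kappa$ nodes of $R_a\setminus\{v\}$ are not adjacent to $v$ and, if $a(v)$ is defined, are not children of $a(v)$.

*Proof.* (i) Reveal the pairs containing $v$. For $w\in Y$ with $w<v$, let $d(w)$ be the number of $z<w$ not adjacent to $v$, minus the number of $z<w$ forming a bow with $v$. Its mean is at least $\delta(w-1)$. By Hoeffding's inequality, $d(w)\ge\delta w/2$ for all such $w$, except with probability $e^{-\Omega(\sqrt n)}$.

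A parent $w\in Y$ that is neither in $R$ nor a sibling of $v$ serves as its own source. Process the other parents in $Y$ in increasing order. For such a $w$, the candidates are the unused nodes $z<w$ outside $R\cup J_0$ that are not adjacent to $v$. Their number is at least

$$d(w)-|J_0|-2|R\cap[1,w]|\ \ge\ \delta w/4,$$

because $R$ has $o(n)$ nodes, all beyond $\varepsilon n$.

The pairs joining these candidates to $w$ have not been revealed in this construction. Each candidate, except possibly $a(w)$, is a parent of $w$ with probability at least $p$. So we can choose one that is a parent of $w$, except with probability $e^{-\Omega(n^{1/6})}$. Candidates are not parents of $v$, so the right sides are disjoint.

The last assertion follows from $(*)$, since the relevant mean is at least $\delta p(|J_0|-1)=\Omega(n^{1/6})$. A union bound over $v$ and $w$ finishes (i).

(ii) Reveal $Z_v$. Each of the two intervals contains at least $\delta^2n/9$ of its nodes, except with probability $e^{-\Omega(n)}$. The node $v$ has at most $2\varepsilon n=\delta^2n/50$ parents. Match those in $Y$ greedily. At every step, at least $\delta^2n/12$ unused nodes are available, and the relevant pairs are unrevealed and have their original law. A step therefore fails with probability at most $\exp(-\pi_\leftrightarrow\delta^2n/12)\le n^{-10}$. The last assertion follows from $(*)$.

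(iii) The nodes of $R_a\setminus\{v\}$ qualify independently, each with probability at least $\delta^2$. If $a(v)=a$, the second requirement is automatic. Since $\delta^2(\Delta-1)\ge20\kappa$, $(*)$ applies. ∎

We call the $10\kappa$ additional nodes in (i) and (ii) the *spares* of $w$.

**The subgraph.** Given $G$, let $G_0$ consist of its directed edges with head in $Y$, its bidirected edges inside $Y$, and those edges $r\leftrightarrow a(r)$ that it contains. No directed edge of $G_0$ enters $J$. Therefore **the only node of $J$ that $z$ can reach is $a(z)$**.

Call a node *ready* if all its uncleared parents lie in $J$. Initially, every node of $J\setminus T$ is ready. Call a node *usable* if it is ready and lies outside $R\cup T$.

Two nonadjacent usable nodes are separated if both lie in $J$ or both lie in $Y$. So a set $Q$ with no separated pair contains at most $2\kappa$ usable nodes. For given $K$ and $Q$, call a node *forbidden* if it lies in $T$ or is a usable node of $K\cup Q$. There are at most $4\kappa$ forbidden nodes.

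**Stage 1: edges from $Y$ into $Y\setminus R$.** Take the nodes $v\in Y\setminus R$ in increasing order. Let $E$ be the set of edges of $G$ from $Y$ into $v$.

Consider a source or spare $z\notin T$ from Lemma 4(i). It precedes $v$ and lies outside $R$, so it is usable. It is not a sibling of $v$. The node $v$ reaches no node of $J$, and hence no uncleared parent of $z$. The parents of $v$ outside $Ta(E)$ lie in $J$, and $z$ could reach one only by being that parent, which Lemma 4(i) excludes. So $z$ is an instrument for $E$.

Given $K$ and $Q$, we repair the system of Lemma 4(i) as follows. Drop the half-treks whose source is forbidden or whose endpoint is no longer a parent of $v$. Those that remain lie in $G_0$. At most $4\kappa+\ell\le5\kappa$ nodes of $Ta(E)$ now lack a half-trek, counting parents added by the alteration. Each has at least $6\kappa$ spares that are not forbidden, so we can assign them distinct spares. Spares lie in $J_0$, which the original system avoids. The result is the system required by Definition 3(iii). We clear $E$, and $v$ becomes ready.

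**Stage 2: edges from $Y$ into $J\cup R$.** All nodes of $Y\setminus R$ are now ready. For $v\in J\cup R$, let $E$ be the set of edges of $G$ from $Y$ into $v$.

Every $z\in Z_v\setminus T$ is usable and is not a sibling of $v$. It reaches no node of $J$, and $a(v)$ is not among its parents. So it is an instrument for $E$. The matching in Lemma 4(ii) is a system of half-treks $z\leftrightarrow w$. Given $K$ and $Q$, repair it with spares exactly as in Stage 1. Thus $E$ can be cleared.

**Stage 3: edges leaving $J$.** All nodes are now ready. Let $a\to v$ be an edge of $G$ with $a\in J$, and let $Z$ be the set of nodes from Lemma 4(iii) that lie outside $T$. Then $|Z|\ge9\kappa$.

Within $J$, a node $r\in Z$ reaches only $a$, and $v$ reaches no parent of $r$. Since $r$ is not a sibling of $v$, it is an instrument for $a\to v$. No node of $Z$ is a child of $a$, so any two non-siblings in $Z$ are separated. Hence $K\cup Q$ contains at most $2\kappa$ nodes of $Z$, and any other node of $Z$ gives the half-trek $r\leftrightarrow a$. These edges can therefore be cleared one at a time.

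Every directed edge of $G$ has now been cleared. ∎

## Appendix C: Additional Proofs

**Proof of Lemma 1.** By the Cauchy–Binet formula,

$$\det\Psi_{Z,P}=\sum_S\det\Omega_{Z,S}\,\det\big((I-\Lambda)^{-1}\big)_{S,P}.$$

In each monomial of $\det\Omega_{Z,S}$, the index $i$ occurs $\mathbf 1_Z(i)+\mathbf 1_S(i)$ times. So terms with different $S$ cannot cancel.

Let $S$ be the set of first nodes of the right sides. The second factor is nonzero: it equals $\pm1$ when the coefficients on the right sides are one and all others are zero. The half-treks give a bijection from $Z$ to $S$, and hence a monomial of the first factor. Any other bijection with the same monomial arises by reversing cycles, which preserves the sign. So the first factor is nonzero too. ∎

**Proof of Corollary 1.** By the law of the iterated logarithm, the sample covariance matrix is almost surely within $s^{-1/4}$ of $\Sigma$ for all large $s$. So $G$ is eventually a candidate. By Theorem 2, $\Sigma$ has positive distance from the closed set $\mathcal V_H$ for each of the finitely many $H\ne G$ with at most as many edges. Eventually none of these is a candidate. ∎

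**Proof of Theorem 4.** (i) The number of edges is $\binom n2$, plus the number of bows, minus the number of nonadjacent pairs. W.h.p. it exceeds $\binom n2$. The model then has more than $\binom{n+1}2$ parameters, so by the constant rank theorem its generic fibers have positive dimension.

(ii) Put $\rho=1-\pi_0$. The expected number of two-node connected components is $\binom n2\rho(1-\rho)^{2(n-2)}$, which tends to infinity. Distinct overlapping pairs cannot both be components. For disjoint pairs, the joint probability is $(1-\rho)^{-4}=1+o(1)$ times the product of the individual probabilities. By Chebyshev's inequality, such a component exists w.h.p. A single edge of any type realizes every positive definite $2\times2$ covariance matrix, so the edges of this component can be replaced by a different single edge.

(iii) Delete the bidirected edges at node 1 and place a bow from 1 to 2. Now $x_1=u_1$, and $u_1$ is correlated with no other error except $u_2$. Replacing $\Lambda_{12}$ by $\Lambda_{12}+t$ and $u_2$ by $u_2-tu_1$ preserves both $X$ and all restrictions. ∎

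**Proof of Proposition 1.** Let $x<y$. Suppose some $u<y$, $u\ne x$, forms a bow with $y$ and is a sibling of $x$. If we condition on $u$, the path $x\leftrightarrow u\leftrightarrow y$ is open. Otherwise, $x\leftrightarrow u\to y$ is open. No such $u$ exists with probability at most $(1-\pi_{\rm bow}^2)^{y-2}$. This is at most $n^{-3}$ once $y\ge2+3\pi_{\rm bow}^{-2}\log n$, and a union bound completes the proof. ∎
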